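# The Exact Worst-Case Poincaré Exponent of Stochastic LoRA Training at Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Kumar, Frangi, Mukherjee and Sun bounded the Poincaré constant for Langevin training of a depth-2 net under LoRA by roughly $\exp(M^2/s)$, where $s$ is the temperature and $M^2/2$ bounds the loss. We determine how far this can be improved. At width $p$ and rank $r$, the worst-case exponent as $s\to0$ is $(\kappa(r/p)+O(p^{-1/4}))M^2$. The explicit function $\kappa$ decreases from $1$ to $1/3$ and is constant once $r/p\ge0.5125\ldots$. So the known exponent is asymptotically optimal, constant included, when $r=o(p)$, and no rank improves it by more than a factor of three. For full fine-tuning the corresponding constant is $0$. We also show that training from the standard initialization can take time $\exp(\Omega(M^2/s))$ at every rank, even with $\tanh$ gates. For $r=o(p)$ it can take time $\exp((1-o(1))M^2/s)$ on data that a rank-one update fits exactly.

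## 1. Introduction

Low-Rank Adaptation (LoRA) [HSW+22] fine-tunes a frozen matrix $W_0$ through an update $\frac{\alpha}{r}UV^\top$ whose factors have $r$ columns. Most guarantees for it need a linearized model or a convexity assumption. A recent exception is [SKF+26], which studies the SDE
$$dT_t=-\nabla\widetilde V(T_t)\,dt+\sqrt s\,dB_t,\qquad T=(U,V),\tag{1.1}$$
for the square loss of a width-$p$ depth-2 net with a log-amplified penalty of strength $\lambda$ on the factors. Its Theorem 3.6 bounds the Poincaré constant of the Gibbs measure $\mu_s\propto e^{-2\widetilde V/s}$ by
$$C_{\rm PI}(\mu_s)\le e^{M^2/s}\Big(1+\frac{s}{\lambda\log2}\Big),\qquad M=B_y+B_aB_\sigma\sqrt p .\tag{1.2}$$
Here $B_y$, $B_a$ and $B_\sigma$ bound the labels, the outer layer and the activation.

The bound (1.2) comes from the perturbation principle of [HS87], which charges for the whole range of the loss. Its exponent grows linearly with the width and does not involve the rank. Both features look wasteful, since wide nets tend to have low barriers and extra rank tends to remove bad minima. This suggests two questions.

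> **Q1:** *Can LoRA training really meet a barrier as high as the whole range of the loss?*
>
> **Q2:** *How much of that barrier can be removed by raising the rank?*

In a densely trained wide net, one can pass between two solutions by moving one neuron at a time. LoRA obstructs this in two ways. *Firstly,* rows of two rank-$r$ updates in general position cannot be mixed unless at most $r$ of them are kept. *Secondly,* the penalty on the factors acts on the nuclear norm, and a fraction $m$ of the rows of a matrix with equal rows carries a fraction $\sqrt m$ of that norm. We show that these two effects together determine the worst case.

### 1.1 Summary of Results

We call $\lim_{s\to0}s\log C_{\rm PI}(\mu_s)$ the *Poincaré exponent*. By (1.2) it is at most $M^2$.

**Theorem 1.1 (Informal Statement of the Optimal Exponent).** *Over the models covered by (1.2), the largest Poincaré exponent is $(\kappa(r/p)+O(p^{-1/4}))M^2$, with the following sample values.*

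| $r/p$ | $\to0$ | $1/4$ | $1/2$ | $\ge0.513$ | full fine-tuning |
|---|---|---|---|---|---|
| fraction of $M^2$ | $1$ | $0.602$ | $0.344$ | $1/3$ | $0$ |

This restates Theorems 3.1 and 3.2. A large Poincaré constant could be harmless, for instance if the barrier only separated two factorizations of the same update. The next result shows that it can slow down training itself.

**Theorem 1.2 (Informal Statement of Slow Training).** *Start (1.1) from $U=0$ and a Gaussian $V$. For $r\le p$, the loss can stay bounded away from zero for time $\exp\big((\frac{p-r+1}{p+r-1}-o(1))M^2/s\big)$, although a rank-one update fits the data. At every rank, a wide $\tanh$ net with one training point can stay $M^2/30$ above its optimum for time $\exp(M^2/(8s))$.*

This restates Theorems 3.3 and 3.4.

### 1.2 Literature Review

The link between low-temperature spectral gaps and energy barriers is due to [HKS89], and to [Mic92] on Euclidean space. Exponential exit times are classical [FW12]. Exponential mixing lower bounds for other Langevin models appear in [GGY26, PLMC26]. Our task is to find the largest barrier that the LoRA architecture permits.

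For dense training, barriers between well-behaved solutions are known to be small in wide nets [FB17, KWL+19, SM20]. In the mean-field scaling, convexity in the distribution of neurons gives log-Sobolev constants that are uniform in the width [CNZ24, Wan24]. Our upper bound borrows the idea of switching subsets of neurons from the connectivity literature, and the sampling argument of Maurey [Pis81]. The additional difficulty is to control the rank and the nuclear norm without losing a constant factor.

#### 1.2.1 Review of Existing Results on the LoRA Landscape

Sufficient rank removes spurious minima in the kernel regime [JLR24] and under restricted curvature conditions [ZFM+26]; see also [KKR25]. Pre-training can slow LoRA down in single-index models [NLB26].

The closest negative result is [NNNN26, Proposition 4.9]. It gives a scalar nonconvex loss for which the origin is a spurious minimum at every rank $r\ge2$. Theorem 3.4 also traps the dynamics at the origin, but it does so in a net, with a barrier proportional to the width and a lower bound on the escape time. We know of no earlier published lower bound for (1.2), nor of a rank-dependent improvement of it.

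#### 1.2.2 Organization

Section 2 fixes the setup and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds on the exponent, and Section 6 proves the bounds on training time. The lemmas are proved in Appendices A and B.

## 2. Mathematical Setup

Fix integers $p,r\ge1$, a scaling $\gamma=\alpha/r>0$ and constants $B_a,B_\sigma>0$. Put $A=B_aB_\sigma\sqrt p$ and $M=A+B_y$. We assume $0\le B_y\le A$, so that the labels lie in the output range of the net.

**Definition 2.1 (Instances).** An instance consists of:

- a dimension $d$ and data $(x_i,y_i)\in\mathbb R^d\times[-B_y,B_y]$ for $i\le n$;
- a matrix $W_0\in\mathbb R^{p\times d}$ and a vector $a\in\mathbb R^p$ with $\|a\|\le B_a$;
- an activation $\sigma\in C^2$ with $|\sigma|\le B_\sigma$ and with $\sigma',\sigma''$ bounded.

The loss of an update $\Delta\in\mathbb R^{p\times d}$ is
$$L(\Delta)=\frac1{2n}\sum_{i=1}^n\big(y_i-a^\top\sigma((W_0+\Delta)x_i)\big)^2\in[0,M^2/2].$$

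**Definition 2.2 (Regularized LoRA Loss).** Let $T=(U,V)\in\mathbb R^{p\times r}\times\mathbb R^{d\times r}=\mathbb R^D$, and write $\Delta=\gamma UV^\top$. For $\lambda>0$ and $\phi(u)=u^2\log(1+u^2)$, set
$$\widetilde V(T)=L(\Delta)+\tfrac\lambda2\phi(\|T\|).$$
The *standard initialization* has $U_0=0$, while $V_0$ has i.i.d. centered Gaussian entries of any fixed positive variance.

Call $T$ *balanced* if $U^\top U=V^\top V$. The variational formula for the nuclear norm [RFP10] gives
$$\widetilde V(T)\ge J(\Delta):=L(\Delta)+g(\|\Delta\|_*),\qquad g(N):=\frac{\lambda N}{\gamma}\log\Big(1+\frac{2N}\gamma\Big),\tag{2.1}$$
with equality for balanced $T$. The function $g$ is convex and increasing. Every matrix of rank at most $r$ has a balanced factorization.

A function $F\in C^2(\mathbb R^D)$ is a *Villani function* if $F\to\infty$ at infinity and, for every $s>0$, $e^{-2F/s}$ is integrable and $\|\nabla F\|^2/s-\operatorname{tr}\nabla^2F\to\infty$ at infinity. By [SKF+26, Theorem 3.2], $\widetilde V$ is one.

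**Definition 2.3 (Poincaré Exponent and Depth).** For $\mu_s\propto e^{-2F/s}$, let $C_{\rm PI}(\mu_s)$ be the least $C$ such that $\operatorname{Var}_{\mu_s}f\le C\int\|\nabla f\|^2d\mu_s$ on $H^1(\mu_s)$. Define
$$\mathcal E(F)=\lim_{s\to0}s\log C_{\rm PI}(\mu_s),\qquad
\operatorname{dep}(F)=\sup_{T,T'}\Big[\inf_{\pi}\max_\pi F-\max\{F(T),F(T')\}\Big],$$
where $\pi$ ranges over continuous paths from $T$ to $T'$.

The next two lemmas are forms of the classical results cited above. Appendix A proves them under exactly the hypotheses we use.

**Lemma 2.4 (Arrhenius Law).** *For a Villani function $F$, the limit $\mathcal E(F)$ exists and equals $2\operatorname{dep}(F)$.*

**Lemma 2.5 (Time to Climb).** *Let $F$ be a Villani function, $v<h$ and $\eta>0$. Run (1.1) with potential $F$ from a point of $\{F\le v\}$. The probability of reaching $\{F\ge h\}$ by time $e^{(2(h-v)-\eta)/s}$ tends to $0$ as $s\to0$, uniformly in the starting point.*

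**Definition 2.6 (Rank Profile).** For $0\le\beta\le1/5$ let
$$\theta_\beta=3\beta-2\beta^2,\qquad \kappa_\beta=\frac{(1-\beta)(1-2\beta)^2}{1+\beta-8\beta^2}=\frac{(1-\theta_\beta)^2}{1-9\beta^2+8\beta^3}.\tag{2.2}$$
On this interval $\theta_\beta$ increases. The logarithmic derivative of $\kappa_\beta$ is at most $-5/2$, and $\kappa_\beta$ decreases from $1$ to $18/55<1/3$. Let $\beta_*$ solve $\kappa_\beta=1/3$, and put $\theta_*=\theta_{\beta_*}=0.5125\ldots$. Define
$$\kappa(\theta_\beta)=\kappa_\beta\quad(0\le\beta\le\beta_*),\qquad \kappa(\theta)=\tfrac13\quad(\theta\ge\theta_*).$$

## 3. Main Results

Let $\mathcal E_{p,r}(\lambda)$ be the supremum of $\mathcal E(\widetilde V)$ over all instances, and let $\mathcal E_{p,r}=\sup_{\lambda>0}\mathcal E_{p,r}(\lambda)$. These suprema range only over quantities that are absent from the exponent in (1.2).

**Theorem 3.1 (Lower Bounds on the Poincaré Exponent).** *For all $p,r\ge1$,*
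$$\mathcal E_{p,r}\ge\kappa(r/p)\,M^2.$$
*Moreover, for each fixed $\lambda>0$,*
$$\mathcal E_{p,r}(\lambda)\ge\max\Big\{\frac{p-r+1}{p+r-1},\ \frac14\Big\}M^2.$$

In particular, $\mathcal E_{p,1}(\lambda)=M^2$ at every width and every $\lambda$. The proof is in Section 4.

**Theorem 3.2 (Matching Upper Bound).** *There is an absolute constant $C$ such that, for all $p,r\ge1$,*
$$\mathcal E_{p,r}\le\big(\kappa(r/p)+Cp^{-1/4}\big)M^2.$$
*For every instance and every $\lambda>0$, the full fine-tuning potential $L(\Delta)+\frac\lambda2\phi(\|\Delta\|_F)$ has Poincaré exponent at most $Cp^{-1/4}M^2$.*

The proof is in Section 5. When $r\ge p$, LoRA and full fine-tuning represent the same nets. The gap between $1/3$ and $0$ is then caused entirely by penalizing the factors.

**Theorem 3.3 (Slow Training Although Rank One Fits the Data).** *Let $r\le p$, $\vartheta=(r-1)/p$ and $\rho,\eta\in(0,1)$. There are $\lambda_0>0$ and an instance with $d=r+1$, on which a rank-one update has zero loss, such that the following holds for each $\lambda\le\lambda_0$. We have $\min\widetilde V\le\eta M^2$. For all small enough $s$, with probability at least $1-\eta$, the SDE (1.1) from the standard initialization satisfies*
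$$L(\Delta_t)\ge\tfrac12(\rho^2-\eta)M^2\quad\text{for all }t\le\exp\Big(\big[(1-\vartheta+\vartheta\rho)^2-\rho^2-\eta\big]\frac{M^2}s\Big).$$

As $\rho\to\vartheta/(1+\vartheta)$ and $\eta\to0$, the bracket tends to $\frac{p-r+1}{p+r-1}$.

**Theorem 3.4 (Slow Training of tanh Nets at Every Rank).** *There is an absolute constant $c_0>0$ with the following property. Let $B_\sigma=1$, $p\ge1/c_0$, $0<\lambda\le c_0M^2$, $r\ge1$ and $\eta>0$. Then some instance with $\sigma=\tanh$ and $d=n=1$ has $\mathcal E(\widetilde V)\ge M^2/8$. On it, for all small enough $s$, with probability at least $1-\eta$, the SDE (1.1) from the standard initialization satisfies*
$$\widetilde V(T_t)-\min\widetilde V\ge M^2/30\quad\text{for all }t\le e^{M^2/(8s)}.$$

These two theorems are proved in Section 6.

**Remark 3.5.** To reach accuracy $\varepsilon$, [SKF+26] takes $s=O(\varepsilon)$ and obtains a time exponential in $1/\varepsilon$. By Theorem 3.4, that choice of temperature does require time $e^{\Omega(M^2/\varepsilon)}$ as $\varepsilon\to0$.

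## 4. Proof of the Lower Bounds on the Poincaré Exponent

Write $G=2\widetilde V/M^2$ and $\bar g=2g/M^2$. In the following instance, each neuron helps to fit the labels only when it lies close to one of two sites.

**Definition 4.1 (Two-Site Instance).** Let $\bar r=\min(r,p)$ and $d=\bar r+1$. The parameters are $k_1,k_2\in(0,1]$, $0<N_1\le N_2$, $\delta\in(0,1/4)$ and $\zeta>0$. There are two variants, I and II.

1. *Directions.* Take $n\ge2d/\delta$. Choose $\bar\xi_1,\dots,\bar\xi_n\in\mathbb R^{\bar r}$ of norm at most $\zeta$, any $d$ of them affinely independent. Put $\xi_i=(\bar\xi_i,1+\bar\xi_{i,1})\in\mathbb R^d$. Any $d$ of the $\xi_i$ form a basis. Hence there is $K$ such that $\|z\|\le K\nu$ whenever $|z\cdot\xi_i|\le\nu$ for $d$ indices $i$.

2. *Sites.* Choose $\tau_1,\dots,\tau_p\in\mathbb R^{\bar r-1}$ of norm at most $\delta/\sqrt{\bar r}$, and radii $\ell_1,\ell_2\in(0,\delta]$. Put $\nu_b=\min\{\ell_b/(2K),1/4\}$ and
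$$u_{1j}=(1,\tau_j,0),\qquad u_{2j}=(0,\tau_j,1).$$
A vector is *near* $u_{bj}$ if it is within distance $\ell_b$ of it. The choices must satisfy the following.
   - Any $\bar r$ vectors near sites $u_{1j}$ with distinct $j$, together with any vector near a site $u_{2j'}$, are linearly independent.
   - In variant I, any $\bar r+1$ vectors near sites with distinct $j$ are linearly independent, provided both values of $b$ occur.
   - In variant II, $|(0,\tau_j,0)\cdot\xi_i|\le\nu_2/2$ for all $i,j$.

3. *Activation.* Choose a smooth compactly supported $\psi:\mathbb R\to[0,1]$ such that $\psi(0)=k_1$, $\psi(u)=k_2$ for $|u-1|\le\nu_2/2$, $u\psi'(u)<0$ for $0<|u|\le1/2$, and
$$\psi(u)\le\delta+k_1\mathbf 1_{|u|\le\nu_1}+k_2\mathbf 1_{|u-1|\le\nu_2}.$$
Set $\sigma=B_\sigma(\frac MA\psi-1)$. Since $M\le2A$, we have $|\sigma|\le B_\sigma$.

4. *Data.* Let $P_b$ have rows $u_{bj}$, and let $\Lambda=p^{-1/2}\operatorname{diag}(N_1,\dots,N_1,N_2)$. Set $W_0=-P_1\Lambda$, $x_i=\Lambda^{-1}\xi_i$, $y_i=B_y$ and $a_j=B_a/\sqrt p$.

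If $Z=\Delta\Lambda^{-1}$ has rows $z_j$, then
$$L(\Delta)=\Phi(Z):=\frac{M^2}{2n}\sum_{i=1}^n\Big(1-\frac1p\sum_{j=1}^p\psi\big((z_j-u_{1j})\cdot\xi_i\big)\Big)^2.\tag{4.1}$$
The function $\Phi$ does not depend on $N_1$ or $N_2$.

**Lemma 4.2 (Reduction to Two Variables).** *The choices in Definition 4.1 can be made. There are continuous functions $m_1,m_2:\mathbb R^D\to[0,1]$ with $m_1+m_2\le1$ such that:*

*(a) At every $T$,*
$$\frac{2L(\Delta)}{M^2}\ge(1-k_1m_1-k_2m_2)^2-4\delta,\qquad \|\Delta\|_*\ge(1-\delta)\big(N_1\sqrt{m_1}+N_2\sqrt{m_2}\big).$$

*(b) If $m_2>0$, then $m_1\le(r-1)/p$. In variant I, if $m_1m_2>0$, then $m_1+m_2\le r/p$.*

*(c) For $b=1,2$ there is $T_b$ with $m_b(T_b)=1$ and $G(T_b)\le(1-k_b)^2+\bar g((1+\delta)N_b)$.*

*(d) In variant II with $k_2=1$, a rank-one update has zero loss.*

The lemma is proved in Appendix B. We also need the scaling of the penalty. If $\bar g(N)=c>0$, then $H=2N/\gamma$ solves $\lambda H\log(1+H)=cM^2$, and
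$$\bar g(tN)=ct\,\frac{\log(1+tH)}{\log(1+H)}.$$
Concavity of the logarithm gives
$$c\min(t,t^2)\le\bar g(tN)\le c\max(t,t^2).\tag{4.2}$$
Also, for fixed $c$ and locally uniformly in $t\ge0$,
$$\bar g(tN)\to ct\ \text{ as }\lambda/M^2\to0,\qquad \bar g(tN)\to ct^2\ \text{ as }\lambda/M^2\to\infty.\tag{4.3}$$

*Proof of Theorem 3.1.* We use variant I with $\zeta=1$. If a set $\Sigma$ meets every path from $T_1$ to $T_2$, then Lemma 2.4 gives
$$\mathcal E(\widetilde V)/M^2\ge\inf_\Sigma G-\max_bG(T_b).\tag{4.4}$$
In each step, $\Sigma$ has this property by continuity of $m_1,m_2$. We bound $G$ on $\Sigma$ by (2.1) and Lemma 4.2(a). The $o(1)$ terms refer to $\delta\to0$, together with the stated limit of $\lambda$, if any.

**(Step 1: The Rank Barrier, for Any $\lambda$.)** The bound $\frac{p-r+1}{p+r-1}$ is trivial for $r>p$, so let $r\le p$ and $\vartheta=(r-1)/p$. Take $k_1=1/(1+\vartheta)$, $k_2=1$, and $N_1=N_2$ with $\bar g(2N_2)\le\delta$.

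On $\Sigma=\{m_2=\delta\}$ we have $m_1\le\vartheta$, so $G\ge(1+\vartheta)^{-2}-o(1)$. Both endpoints have $G\le\vartheta^2(1+\vartheta)^{-2}+o(1)$. The difference tends to $\frac{1-\vartheta}{1+\vartheta}=\frac{p-r+1}{p+r-1}$.

**(Step 2: The Nuclear Norm Barrier, for Any $\lambda$.)** Take $k_1=k_2=3/4$ and $N_1=N_2=N$ with $\bar g(N)=2/3$. The endpoints have $G\le\frac{35}{48}+o(1)$. On $\Sigma=\{m_1=m_2\}$ put $t=2\sqrt{m_1}\le\sqrt2$. By (4.2),
$$G\ge\big(1-\tfrac38t^2\big)^2+\tfrac23\min(t,t^2)-o(1).$$
For $t\le1$ the main term is $1-\frac1{12}t^2+\frac9{64}t^4\ge\frac{80}{81}$. For $t\ge1$ it is $1+\frac9{64}t(t-\frac43)^2(t+\frac83)\ge1$. Since $\frac{80}{81}-\frac{35}{48}>\frac14$, the claim for fixed $\lambda$ follows.

**(Step 3: The Constant $1/3$.)** Take $k_1=k_2=2/3$ and $N_1=N_2=N$ with $\bar g(N)=4/9$, and let $\lambda\to\infty$. The endpoints have $G\le\frac59+o(1)$. With $\Sigma$ and $t$ as in Step 2, (4.3) gives
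$$G\ge\big(1-\tfrac13t^2\big)^2+\tfrac49t^2-o(1)=\tfrac89+\tfrac19(t^2-1)^2-o(1).$$
Hence $\mathcal E_{p,r}\ge M^2/3$ for every $r$.

**(Step 4: Both Barriers Together.)** Let $\theta=r/p=\theta_\beta$ with $0<\beta\le\beta_*$, and put
$$R=\frac{1-\theta}{1-9\beta^2+8\beta^3}=\frac{1-2\beta}{1+\beta-8\beta^2}\in(0,1].$$
Take $k_1=1-3\beta R$ and $k_2=1-\beta R$. Choose $N_2$ with $\bar g(N_2)=8\beta^2R^2$, and $N_1\le N_2$ with $\bar g(2N_1)\le\delta$. Let $\lambda\to0$. Both endpoints have $G\le9\beta^2R^2+o(1)$.

On $\Sigma=\{m_2=\beta^2\}$, Lemma 4.2(b) gives $m_1\le\theta-\beta^2=3\beta(1-\beta)$. Therefore
$$1-k_1m_1-k_2m_2\ge1-\theta+\big(9\beta^2(1-\beta)+\beta^3\big)R=R.$$
By (4.3), the penalty contributes at least $\bar g((1-\delta)\beta N_2)=8\beta^3R^2-o(1)$. So the right side of (4.4) is at least $R^2(1+8\beta^3-9\beta^2)-o(1)$. By (2.2) this is $\kappa(\theta)-o(1)$. ∎

## 5. Proof of the Matching Upper Bound

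We join two arbitrary updates by a path that keeps a fraction $m_1$ of the rows of the first and a fraction $m_2$ of the rows of the second. The first lemma below prescribes the fractions and the second selects the rows.

**Lemma 5.1 (The Optimal Curve).** *Let $0<\theta\le\theta_*$. There is a continuous curve of nonnegative quadruples $(m_1,m_2,w_1,w_2)$ from $(1,0,1,0)$ to $(0,1,0,1)$ along which $w_1+w_2=1$, $m_b\le w_b^2$ and, with $0/0=0$,*
$$\frac{m_1^2}{w_1}+\frac{m_2^2}{w_2}+\frac{(1-m_1-m_2)^2}{\kappa(\theta)}\le1.\tag{5.1}$$
*Moreover $m_1+m_2\le\theta$ whenever $m_1m_2>0$, and the curve contains such a point.*

**Lemma 5.2 (A Representative Ordering).** *Let $v_1,\dots,v_p$ be vectors in a Euclidean space with $\sum_j\|v_j\|^2\le6$. There are $\omega_1,\dots,\omega_p\in[0,1]$ such that every interval $I\subset[0,1]$ satisfies*
$$\Big\|\sum_{\omega_j\in I}v_j-|I|\sum_jv_j\Big\|\le14.$$

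Both lemmas are proved in Appendix B.

*Proof of Theorem 3.2.* Let $\theta=\min(r/p,\theta_*)$ and $\kappa=\kappa(\theta)=\kappa(r/p)$. Fix two points of $\mathbb R^D$. Step 1 replaces them by matrices, Steps 2 to 4 connect the matrices, and Step 5 returns to the factors.

**(Step 1: Reduction to Balanced Endpoints.)** For each of the two points $T$, minimize $\widetilde V$ over the connected component of $\{\widetilde V\le\widetilde V(T)\}$ containing $T$, which is compact. The minimizer is critical, since otherwise a descent direction would stay in the component. At any nonzero point,
$$U^\top\nabla_U\widetilde V-(\nabla_V\widetilde V)^\top V=\frac{\lambda\phi'(\|T\|)}{2\|T\|}\,(U^\top U-V^\top V),$$
so critical points are balanced. Let $\Delta_1,\Delta_2$ be the two resulting updates, and put $N_b=\|\Delta_b\|_*$ and $\rho_b=\sqrt{2L(\Delta_b)}$.

**(Step 2: A Path of Matrices.)** Write $\Delta_b=X_bY_b^\top$ with $\|X_b\|_F^2=\|Y_b\|_F^2=N_b$. Let $q_{bj}$ be the squared norm of row $j$ of $X_b$ divided by $N_b$, with $q_{bj}=0$ if $N_b=0$. Call $j$ *light* if $q_{1j},q_{2j}\le p^{-1/2}$, and *heavy* otherwise. At most $2\sqrt p$ indices are heavy.

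Equip $\mathbb R^n$ with the root-mean-square norm. Let $f_j(\Delta)\in\mathbb R^n$ list the activations of neuron $j$ on the data, so that $\|f_j\|\le B_\sigma$. Put $B=B_aB_\sigma$ and apply Lemma 5.2 to
$$v_j=\Big(\frac{a_jf_j(\Delta_1)}B,\ \frac{a_jf_j(\Delta_2)}B,\ \frac{|a_j|}{B_a},\ \frac1{\sqrt p},\ p^{1/4}q_{1j}\mathbf 1_{j\text{ light}},\ p^{1/4}q_{2j}\mathbf 1_{j\text{ light}}\Big).$$
Each of the six blocks contributes at most $1$ to $\sum_j\|v_j\|^2$.

Let $\varepsilon=14p^{-1/4}$, $\omega_{1j}=\omega_j$ and $\omega_{2j}=1-\omega_j$. Along the curve of Lemma 5.1 define
$$c_{bj}=\mathbf 1_{j\text{ light}}\min\{1,(m_b-\varepsilon-\omega_{bj})_+/\varepsilon\},\qquad C_b=\operatorname{diag}(c_{bj})_j,\qquad \Delta=C_1\Delta_1+C_2\Delta_2 .$$
This is a continuous path. The sets $S_b=\{j:c_{bj}>0\}$ are disjoint because $m_1+m_2\le1$.

**(Step 3: Rank and Penalty.)** If $S_b$ is nonempty, then $\varepsilon<m_b\le1$, and the last three blocks of $v_j$ give
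$$|S_b|\le(m_b-\varepsilon)p+14\sqrt p<m_bp,\qquad \sum_{j\in S_b}q_{bj}\le m_b.\tag{5.2}$$
When $m_1m_2=0$, one summand of $\Delta$ vanishes and the rank is at most $r$. When $m_1m_2>0$, fewer than $\theta p\le r$ rows are nonzero, so the rank is *less than* $r$.

Next, $\|C_b\Delta_b\|_*\le\|C_bX_b\|_F\|Y_b\|_F\le\sqrt{m_b}\,N_b\le w_bN_b$. Since $g$ is convex and increasing,
$$g(\|\Delta\|_*)\le w_1g(N_1)+w_2g(N_2).\tag{5.3}$$

**(Step 4: The Loss.)** Split $[0,1]$ into consecutive intervals $I_1,I_0,I_2$ of lengths $m_1$, $m_0=1-m_1-m_2$ and $m_2$. Call $j$ *exceptional* if $\omega_j\in I_b$ and $c_{bj}\ne1$ for some $b\in\{1,2\}$. Such an index is heavy, or has $\omega_j$ in one of two intervals of length at most $2\varepsilon$. Cauchy–Schwarz and the third block of $v_j$ give
$$\sum_{j\text{ exceptional}}|a_j|\le B_a\big(\sqrt2\,p^{1/4}+4\varepsilon\sqrt p+28\big)\le86B_ap^{1/4}.$$

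Replace $f_j(\Delta)$ by $f_j(\Delta_b)$ for all $\omega_j\in I_b$, $b=1,2$. Only exceptional terms change, so the output moves by at most $172Bp^{1/4}$. After this replacement, the sum over $I_b$ is within $14B$ of $m_b$ times the output at $\Delta_b$. The sum over $I_0$ has norm at most $m_0A+14B$. Splitting the label vector as $m_1y+m_2y+m_0y$ and using $B\le M/\sqrt p$, we obtain
$$\sqrt{2L(\Delta)}\le R+214Mp^{-1/4},\qquad R:=m_1\rho_1+m_2\rho_2+m_0M.$$
Both $\sqrt{2L(\Delta)}$ and $R$ are at most $M$, so $2L(\Delta)\le R^2+428M^2p^{-1/4}$. Cauchy–Schwarz and (5.1) give $R^2\le w_1\rho_1^2+w_2\rho_2^2+\kappa M^2$. Together with (5.3), this yields
$$2J(\Delta)\le2\max_bJ(\Delta_b)+(\kappa+428p^{-1/4})M^2.\tag{5.4}$$

The path begins at $C_1\Delta_1$ and ends at $C_2\Delta_2$. Join these to $\Delta_1$ and $\Delta_2$ by segments. On each segment the rank is at most $r$, the nuclear norm is at most $N_b$, and only exceptional rows change. Hence (5.4) holds there too.

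**(Step 5: Lifting to the Factors.)** Let $\Gamma$ be the image of the whole path. Let $\Gamma^\sharp$ be the compact set of balanced factorizations of its points. We claim that $\Gamma^\sharp$ is connected.

For balanced $T$ we have $(UU^\top)^2=\Delta\Delta^\top/\gamma^2$ and $(VV^\top)^2=\Delta^\top\Delta/\gamma^2$. So $\Delta$ determines the Gram matrix of the rows of $\binom UV$, and each fiber is a single orbit of $O(r)$. If $\operatorname{rank}\Delta<r$, then $U$ and $V$ share a null vector and are fixed by a reflection. Such a fiber is an orbit of $SO(r)$ and is connected. By Step 3, one such fiber occurs.

Let $E\subset\Gamma^\sharp$ be relatively open and closed, and suppose it contains that fiber. Then $E$ is $SO(r)$-invariant. For a reflection $Q$, the set $E\cap EQ$ is nonempty, open, closed and $O(r)$-invariant, so it is a union of fibers. Its image and the image of its complement are disjoint compact sets covering the connected set $\Gamma$. Hence $E=\Gamma^\sharp$, which proves the claim.

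On $\Gamma^\sharp$ we have $\widetilde V=J$. Adding the two components from Step 1 gives a connected set containing both original points. Connected open subsets of $\mathbb R^D$ are path connected, so a path exists at any slightly higher level. By (5.4), $2\operatorname{dep}(\widetilde V)\le(\kappa+428p^{-1/4})M^2$. Lemma 2.4 gives the first assertion.

**(Step 6: Full Fine-Tuning.)** This potential is a Villani function, because $L$ has bounded gradient and Hessian in $\Delta$. Given any $\Delta_1,\Delta_2$, repeat Steps 2 and 4 along the segment $m_1+m_2=1$, with $q_{bj}$ equal to the share of row $j$ in $\|\Delta_b\|_F^2$. By (5.2), $\|\Delta\|_F^2\le\sum_bm_b\|\Delta_b\|_F^2$. Also $R^2\le\sum_bm_b\rho_b^2$. Convexity of $u\log(1+u)$ now gives the analogue of (5.4) with $\kappa=0$. ∎

## 6. Proofs of Slow Training from the Standard Initialization

In both proofs, gradient flow carries the initial point into a trap in bounded time. As $s\to0$, the SDE converges in probability to gradient flow, uniformly on bounded time intervals. The Markov property and Lemma 2.5 then keep it in the trap.

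*Proof of Theorem 3.3.*

**(Step 1: The Instance.)** With $d=r+1$, write $V=\binom{\bar V}{v^\top}$, where $\bar V$ is $r\times r$. Choose a compact set $\mathcal K$ of values of $V_0$, of probability at least $1-\eta/2$, on which $\bar V_0$ is invertible. Let $Q$ bound its condition number on $\mathcal K$.

Use variant II with $k_1=1-\rho$, $k_2=1$, $\zeta=1/(8Q)$, $N_2=\sqrt p$ and $N_1=\epsilon\sqrt p$. Here $\epsilon\in(0,1]$ is chosen in Step 3, and
$$11\delta\le\min\{\eta,\ (1-k_1\vartheta)^2-\rho^2\}.$$
The right side is positive because $\vartheta<1$.

**(Step 2: The Limit $\epsilon=0$.)** We rescale as in lazy training [COB19]. Put $U=\epsilon Y/\gamma$, so that $Z=(Y\bar V^\top,\ \epsilon Yv)$. In the time variable $\gamma^2t/\epsilon^2$, gradient flow reads
$$Y'=-\nabla_Y[\Phi(Z)]-\frac{\epsilon^2}{\gamma^2}\,cY,\qquad V'=-\frac{\epsilon^2}{\gamma^2}\big(\nabla_V[\Phi(Z)]+cV\big),\qquad c=\frac{\lambda\phi'(\|T\|)}{2\|T\|}.$$
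This vector field is smooth in $(Y,V,\epsilon,\lambda)$, including at $\epsilon=0$.

At $\epsilon=0$ we have $V\equiv V_0$, and the last column of $Z$ vanishes. Let $h_j\in\mathbb R^r$ consist of the first $r$ coordinates of $z_j-u_{1j}$. By (4.1),
$$\big(\|\bar V_0^{-1}h_j\|^2\big)'=\frac{2M^2}{np}\sum_i\Big(1-\frac1p\sum_l\psi(h_l\cdot\bar\xi_i)\Big)(h_j\cdot\bar\xi_i)\,\psi'(h_j\cdot\bar\xi_i).$$
While all $|h_l\cdot\bar\xi_i|\le1/2$, the large bracket is at least $\rho$, and every summand is nonpositive. Then $\|h_j\|\le Q\|h_j(0)\|\le2Q$, so $|h_j\cdot\bar\xi_i|\le1/4$. The condition therefore persists for all time.

The $\bar\xi_i$ span $\mathbb R^r$, so the derivative is bounded away from zero whenever $h_j$ is. Thus $Z\to P_1$ uniformly over $\mathcal K$. Fix a rescaled time $t_0$ at which $2\Phi(Z)\le(\rho^2+\delta)M^2$ for all $V_0\in\mathcal K$.

**(Step 3: Entering the Trap.)** By continuous dependence on parameters, we can fix $\epsilon>0$ so that the following holds for all $V_0\in\mathcal K$ and $\lambda\le1$. Up to time $t_0$, the last column of $Z$ has entries in $(-\frac14,\frac14)$. At time $t_0$, we have $2L\le(\rho^2+2\delta)M^2$ and $\|T\|\le\|V_0\|_F+1$.

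Choose $\lambda_0\le1$ so that $\lambda_0\phi(\|T\|)\le\delta M^2$ at these points and at a factorization of the rank-one update of Lemma 4.2(d). Then $\min\widetilde V\le\eta M^2$. Given $V_0\in\mathcal K$, with probability tending to $1$, the SDE keeps $m_2=0$ until time $t_0$ and then has $G\le\rho^2+4\delta$.

**(Step 4: Staying in the Trap.)** On $\{m_2=\delta\}$, Lemma 4.2(a,b) gives $G\ge(1-k_1\vartheta)^2-6\delta$. By Lemma 2.5, with probability tending to $1$, this set is not reached by time
$$\exp\big([(1-k_1\vartheta)^2-\rho^2-11\delta]M^2/s\big).$$
Until it is reached, $m_2<\delta$, and Lemma 4.2(a) gives $2L\ge(\rho^2-6\delta)M^2$. ∎

*Proof of Theorem 3.4.*

**(Step 1: The Landscape.)** Here $\Delta\in\mathbb R^p$ and $\|\Delta\|_*=\|\Delta\|$. Choose $N$ with $\bar g(N)=1$, and put $z=\|\Delta\|/N$ and $\ell=N\sqrt{2A/(pM)}$. Take $W_0=-\ell\mathbf 1$, $a_j=A/p$ and the single data point $(\xi,B_y)$, with $\xi>0$ large. The residual is
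$$M-\frac Ap\sum_j\big(1+\tanh(\xi(\Delta_j-\ell))\big).$$
At most $\frac{pM}{2A}z^2/(1-\delta)^2$ entries of $\Delta$ exceed $(1-\delta)\ell$. So for all large $\xi$ the residual is at least $M(1-z^2/(1-\delta)^2-\delta)$. By (4.3), if $\delta$ and $c_0$ are small enough absolute constants, then
$$G\ge(1-z^2)^2+z-10^{-3}\qquad(0\le z\le\tfrac14).$$
Hence $G\ge0.999$ on $\{z\le1/4\}$ and $G\ge1.1279$ on $\{z=1/4\}$. Also $G(0)\le1$.

Now let $\lfloor pM/(3A)\rfloor$ entries of $\Delta$ equal $(1+\delta)\ell$, and let the others vanish. For small $\delta,c_0$ and large $\xi$, the value of $z^2$ is as close to $2/3$ as we wish, and the residual divided by $M$ is as close to $1/3$ as we wish. Since $\frac19+\sqrt{2/3}<0.928$, a balanced factorization of this update has $G\le0.93$. Every path to it from $0$ crosses $\{z=1/4\}$, so $\mathcal E(\widetilde V)\ge0.1279M^2>M^2/8$.

**(Step 2: The Dynamics.)** Restrict $V_0$ to a compact set of probability at least $1-\eta/2$. The gradient flow of the penalty alone keeps $U=0$ and drives $V$ to $0$. As $\xi\to\infty$, $\nabla L\to0$ uniformly on $\{\max_j|\Delta_j|\le\ell/2\}$. So for large $\xi$, the gradient flow of $\widetilde V$ reaches $G\le1.001$ in bounded time while keeping $z<1/8$.

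With probability tending to $1$, the SDE then reaches $G\le1.002$ while keeping $z<1/4$. Since $1.1279-1.002>1/8$, Lemma 2.5 shows that $z<1/4$ persists until time $e^{M^2/(8s)}$, again with probability tending to $1$. Throughout this period,
$$\widetilde V-\min\widetilde V\ge\tfrac12(0.999-0.93)M^2>M^2/30.\qquad∎$$

## 7. Conclusion

The exponent in (1.2) cannot be improved at low rank, and at large width the best possible improvement is the factor $\kappa(r/p)$. Beyond $r\approx0.51p$, further rank does not help in the worst case.

The results concern the SDE (1.1) as $s\to0$ on a fixed instance. The exact constants use activations with two narrow bumps, and they allow arbitrary $W_0$ and input norms, as (1.2) does. The value $1/3$ is approached with large $\lambda$. For a fixed $\lambda$ and $r\ge p$, we only locate the constant between $1/4$ and $1/3+o(1)$. Its exact value, and the exact constant for a fixed activation such as $\tanh$, remain open.

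## Appendix A. Proofs of the Low-Temperature Lemmas

Throughout, $s\le1$, and constants do not depend on $s$.

*Proof of Lemma 2.4.*

**(Step 1: Lower Bound.)** Near a global minimizer, the density of $\mu_s$ is at least $ce^{-2\delta/s}$ on a ball that depends only on $\delta$. Testing with a truncated coordinate function gives $\liminf s\log C_{\rm PI}\ge0$.

Now take $T,T'$ with $h:=\inf_\pi\max_\pi F>v:=\max\{F(T),F(T')\}$, and let $0<\delta<(h-v)/2$. The two points lie in different components of $\{F<h\}$. Let $\Omega$ be the component of $T$, and put $f=\mathbf 1_\Omega\min\{1,(h-F)/\delta\}$.

This function is Lipschitz. It equals $1$ on a ball around $T$ and $0$ on a ball around $T'$, and we may assume $F\le v+\delta$ on both balls. Its gradient is supported in the compact set $\{h-\delta\le F\le h\}$. Hence $C_{\rm PI}\ge ce^{2(h-v-2\delta)/s}$.

**(Step 2: Reduction to a Ball.)** For compactly supported smooth $f$, integration by parts gives
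$$\int\|\nabla f\|^2e^{-2F/s}=\int\|\nabla(fe^{-F/s})\|^2+\frac1s\int\Big(\frac{\|\nabla F\|^2}s-\operatorname{tr}\nabla^2F\Big)f^2e^{-2F/s}.$$
The Villani condition at $s=1$ supplies a closed ball $\mathcal B$ and a constant $C$ such that the bracket is at least $1-C\mathbf 1_{\mathcal B}$ for all $s\le1$. By density, every $f\in H^1(\mu_s)$ satisfies
$$\int f^2d\mu_s\le s\int\|\nabla f\|^2d\mu_s+C\int_{\mathcal B}f^2d\mu_s.\tag{A.1}$$

**(Step 3: The Local Inequality.)** Fix a ball $\mathcal B_*$ around a global minimizer on which $F<\min F+\delta$. Subtract a constant from $f$ so that its Lebesgue mean on $\mathcal B_*$ is zero. For $x\in\mathcal B$, take a ball $\mathcal B_x$ around $x$ on which $|F-F(x)|<\delta$.

Both balls lie in one component $\Omega_x$ of $\{F<F(x)+\operatorname{dep}(F)+\delta\}$. Join them by a finite chain of overlapping balls in $\Omega_x$. The Euclidean Poincaré inequality on each ball gives $\int_{\mathcal B_x}f^2\le C_x\int_{\Omega_x}\|\nabla f\|^2$. Inserting the weights,
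$$\int_{\mathcal B_x}f^2d\mu_s\le C_xe^{2(\operatorname{dep}(F)+2\delta)/s}\int\|\nabla f\|^2d\mu_s.$$
Finitely many $\mathcal B_x$ cover $\mathcal B$. Combine this with (A.1), and let $s\to0$ and then $\delta\to0$. ∎

*Proof of Lemma 2.5.* Fix $0<\delta<\min\{\eta/4,(h-v)/2\}$, and let $\Gamma=\{F\le v+\delta\}$.

We first run the SDE for time $s^2$. With the drift truncated outside $\Gamma$, Girsanov's theorem bounds the relative entropy with respect to $T_0+\sqrt sB_t$ by $O(s)$. By Pinsker's inequality, up to an error $o(1)$ in total variation, the path stays in $\Gamma$ and its endpoint has density at most $s^{-3D/2}$. This is uniform over $T_0\in\{F\le v\}$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $h-\delta$ and to $1$ above $h$. The generator applied to $\chi(F)$ is at most $C\mathbf 1_S$, where $S=\{h-\delta\le F\le h\}$. If $\tau$ is the hitting time of $\{F\ge h\}$, Dynkin's formula gives, for $x\in\Gamma$,
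$$\mathbb P_x(\tau\le t)\le C\int_0^t\mathbb P_x(T_u\in S)\,du.$$
On $\Gamma$, Lebesgue measure is at most $e^{2(v+\delta)/s}$ times the invariant measure $e^{-2F/s}dx$. Therefore
$$\int_\Gamma\mathbb P_x(\tau\le t)\,dx\le C\operatorname{vol}(S)\,t\,e^{-2(h-v-2\delta)/s}.$$
The probability in the lemma is thus at most $o(1)+C's^{-3D/2}e^{-(\eta-4\delta)/s}$, which tends to $0$. ∎

## Appendix B. Proofs of the Intermediate Lemmas for Theorems 3.1 and 3.2

*Proof of Lemma 4.2.*

**(Existence.)** For generic $\tau_j$, any $\bar r$ of the $u_{1j}$ span $e_d^\perp$, and any $\bar r+1$ sites with distinct $j$ and both values of $b$ are independent. Indeed, each condition says that a determinant is nonzero, and each determinant is a nonzero polynomial in the $\tau_j$. To see this, set $\tau_j=0$ at one site of each kind that occurs, and let the remaining $\bar r-1$ vectors $\tau_j$ form a basis.

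A vector within $\delta$ of some $u_{2j}$ has bounded norm and last coordinate at least $3/4$. By compactness, the first requirement therefore holds for small $\ell_1$, whatever $\ell_2\le\delta$ is. For variant I, take both radii small. For variant II, first set $\ell_2=\delta$, which fixes $\nu_2$. Then choose small generic $\tau_j$, and finally $\ell_1$.

**(Part (a).)** Define
$$\chi_{bj}=\min\big\{1,\ 2(1-\|z_j-u_{bj}\|/\ell_b)_+\big\},\qquad m_b=\frac1p\sum_j\chi_{bj},\qquad S_b=\{j:\chi_{bj}>0\}.$$
The sets $S_1,S_2$ are disjoint, and $m_b\le|S_b|/p$.

Note that $(z_j-u_{1j})\cdot\xi_i-1=(z_j-u_{2j})\cdot\xi_i$. If $|(z_j-u_{bj})\cdot\xi_i|\le\nu_b$ for at least $d$ indices $i$, then $\|z_j-u_{bj}\|\le\ell_b/2$ and $\chi_{bj}=1$. Otherwise such indices form a fraction at most $\delta/2$. Hence
$$\frac1n\sum_i\psi\big((z_j-u_{1j})\cdot\xi_i\big)\le k_1\chi_{1j}+k_2\chi_{2j}+2\delta.$$
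Jensen's inequality in (4.1) gives $2L/M^2\ge(1-k_1m_1-k_2m_2-2\delta)_+^2$, which implies the first bound.

For the second bound, pair $\Delta=Z\Lambda$ with
$$|S_1|^{-1/2}\mathbf 1_{S_1}e_1^\top+|S_2|^{-1/2}\mathbf 1_{S_2}e_d^\top,$$
omitting a term if its set is empty. This matrix has operator norm at most $1$, and the pairing is at least $(1-\delta)\sum_bN_b\sqrt{|S_b|/p}$.

**(Parts (b)–(d).)** Since $\operatorname{rank}Z\le\bar r$, the first independence requirement gives $|S_1|\le\bar r-1$ when $S_2$ is nonempty. In variant I, the second gives $|S_1|+|S_2|\le\bar r$ when both sets are nonempty. This is (b).

The update $P_b\Lambda$ has a zero column, so its rank is at most $\bar r$. It has $m_b=1$ and $2L=(1-k_b)^2M^2$. Its column of constants has norm $N_b$, and its $\tau$-block has nuclear norm at most $\delta N_1$. A balanced factorization gives (c).

In variant II, the rank-one matrix $Z=\mathbf 1e_d^\top$ puts every argument of $\psi$ within $\nu_2/2$ of $1$. This gives (d). ∎

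*Proof of Lemma 5.1.* Write $\theta=\theta_\beta$ and $\kappa=\kappa(\theta)\ge1/3$. On $[0,\theta]$, the function $w(\theta-w)^2/(1-w)$ vanishes at both ends. Its only interior critical point solves $\theta=3w-2w^2$, so its maximum is $4\beta^3(1-\beta)$, attained at $w=\beta$. Since $\theta^2+4\beta^3(1-\beta)=9\beta^2-8\beta^3$, (2.2) gives
$$\theta^2+\frac{w(\theta-w)_+^2}{1-w}+\frac{(1-\theta)^2}\kappa\le1\qquad(0\le w<1).\tag{B.1}$$

First keep $(w_1,w_2)=(1,0)$ and $m_2=0$, and lower $m_1$ from $1$ to $\theta$. The left side of (5.1) is convex in $m_1$. It is at most $1$ at both ends, by (B.1), and hence throughout.

Next let $w_2=w$ rise from $0$ to $1/2$, with
$$m_2=w\min(w,\theta),\qquad m_1=\min\{(1-w)^2,\ \theta-m_2\}.$$
If $m_1=\theta-m_2$ and $w>0$, then
$$\frac{m_1^2}{1-w}+\frac{m_2^2}w=\theta^2+\frac{(m_2-\theta w)^2}{w(1-w)},$$
and (5.1) is exactly (B.1). If instead $m_1=(1-w)^2<\theta-m_2$, then $w<\theta$, because $\theta\le w\le1/2$ would give $\theta-m_2=\theta(1-w)\le(1-w)^2$. So $m_2=w^2$, and the left side of (5.1) equals
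$$1-3w(1-w)+\frac{4w^2(1-w)^2}\kappa.$$
This is at most $1$, since $4w(1-w)\le1\le3\kappa$.

At $w=1/2$ we have $m_1=m_2=\min(1/4,\theta/2)>0$. Complete the curve by exchanging the two indices and retracing it. ∎

*Proof of Lemma 5.2.* Take the $\omega_j$ independent and uniform, and put $S(t)=\sum_j(\mathbf 1_{\omega_j\le t}-t)v_j$. Then $S(t)/(1-t)$ is a martingale, and Doob's inequality gives
$$\mathbb E\sup_{t\le1/2}\|S(t)\|^2\le4\,\mathbb E\|2S(1/2)\|^2=4\sum_j\|v_j\|^2\le24.$$
By symmetry the same bound holds on $[1/2,1]$. So some outcome has $\sup_t\|S(t)\|\le\sqrt{48}<7$. The discrepancy of an interval is a difference of two values or one-sided limits of $S$, and is therefore at most $14$. ∎
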